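# The Price of Anisotropic Noise: Tight Generalization Bounds for Langevin Dynamics

Claude

*Autonomous unpublished manuscript*

**Abstract.** Optimizing an information-theoretic bound suggests that the noise of Stochastic Gradient Langevin Dynamics (SGLD) should be anisotropic and aligned with the gradient covariance. We study the generalization error itself, in the diffusion limit and in the worst case over bounded Lipschitz losses, and reach the opposite conclusion for long training. Let the extreme eigenvalues of the noise be $1/\beta$ and $(1+\delta)/\beta$, with $\delta\le1\le\beta$. In high dimension, with $N$ samples and training time $T$ beyond roughly $\delta^{-2}$, the error is
$$\min\Big\{1,\ \frac{\delta\sqrt{\beta T}}{N}\min\{\beta,\sqrt N,1/\delta\}\Big\}$$
up to a power of $\log N$. In every dimension $d\ge2$, a constant noise covariance guarantees generalization at all times if and only if it is isotropic. The square-root-covariance noise and the SGD-covariance noise can both overfit completely, however strong the noise is.

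## 1 Introduction

Noise in training is widely believed to help generalization, and its shape is believed to matter. Wang et al. [1] asked which noise covariance is best for SGLD. They fixed the trace of the covariance, minimized an information-theoretic bound, and obtained the square root of the gradient covariance. This was taken as support for the noise of Stochastic Gradient Descent (SGD) over isotropic noise.

Their bound adds up the information released along the trajectory, so it grows with the training time for every covariance. For isotropic noise this growth is an artifact. Harel et al. [2] proved that isotropic Langevin dynamics at inverse temperature $\beta$ has error $\tilde O(\sqrt{\beta/N})$ at all times. A ranking of covariances by a trajectory bound therefore need not be the true ranking. We ask:

*How does the generalization error itself depend on the noise covariance?*

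The answer comes from a physical effect. Two directions held at different temperatures form a heat engine. A bounded loss can harness this engine to write the training set into the parameters, and the power of the engine determines how quickly this happens.

Our contributions are as follows.

1. We prove dimension-free upper bounds in which training time enters through $\delta^2T$, apart from a logarithm (Theorem 1).
2. We prove a matching lower bound for every covariance of condition number at most 2 in high dimension (Theorem 2). The best such covariance of a given trace is therefore asymptotically isotropic.
3. We show that the square-root rule of [1], the SGD covariance, and every constant anisotropic covariance can overfit completely, already in two dimensions (Theorem 3).

### 1.1 Related Works

**Generalization of Langevin algorithms.** Mou et al. [3] proved a stability bound of order $\sqrt{\beta T}/N$. The mutual-information method [4] yields data-dependent versions [5], on which [1] builds. Bounds that do not grow with time were obtained from mixing [6, 7], and without mixing in [2]. The argument of [2] needs a stationary law of Gibbs form, which anisotropic noise generally destroys.

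**Effects of anisotropy.** Zhu et al. [8] showed that anisotropic noise helps to escape sharp minima. Chaudhari and Soatto [9] observed that it creates stationary probability currents. Directed motion driven by two temperatures is classical in the theory of Brownian motors [10, 11].

**Borrowed ideas.** Our control of Fisher information by entropy production is in the spirit of thermodynamic uncertainty and response relations [12, 13]. Correctors come from periodic homogenization [14]. Abbe and Sandon [15] programmed computations into gradient training. Overfitting by combining many weakly informative measurements is the boosting attack of [16].

## 2 Preliminaries

**Notations.** The letters $c,C$ denote positive absolute constants unless stated otherwise. We write $|\cdot|$ for the Euclidean norm and $|x|_M^2=x^\top Mx$.

**Supervised learning.** The sample $S=(z_1,\dots,z_N)$, $N\ge2$, is drawn i.i.d. from $\mathcal D$. A training loss $\ell(z;\cdot):\mathbb R^d\to[0,1]$ is *admissible* if it is smooth with bounded derivatives and $|\nabla\ell|\le1$. Its empirical and population risks are $\mathcal R_S$ and $\mathcal R_{\mathcal D}$. As in [2, 3], performance is measured by a test loss $f(z;w)\in[0,1]$, which may differ from $\ell$:
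$$\operatorname{Gerr}=\mathbb E\Big[\mathbb E_{z\sim\mathcal D}f(z;W_T)-\frac1N\sum_{i=1}^Nf(z_i;W_T)\Big].$$

**Langevin dynamics.** Given a noise matrix $\Sigma\succ0$ and weight decay $\lambda>0$, the small-step limit of SGLD is
$$dW_t=-\big(\nabla\mathcal R_S(W_t)+\lambda W_t\big)dt+\sqrt{2\Sigma}\,dB_t,\qquad W_0\sim\nu:=\mathcal N(0,\Sigma/\lambda).\tag{1}$$
The initial law is stationary when the loss is absent. For $\Sigma=I/\beta$ this is the setting of [2]. In general we define the *inverse temperature* and the *anisotropy* by
$$\beta=1/\lambda_{\min}(\Sigma),\qquad\delta=\lambda_{\max}(\Sigma)/\lambda_{\min}(\Sigma)-1 .$$

## 3 Formulate the Problem: The True Error as the Optimization Target

Let $\operatorname{Gen}(\Sigma,T,N)$ be the supremum of $\operatorname{Gerr}$ over all $\mathcal D$, admissible $\ell$, test losses $f$ and $\lambda>0$. This is the best possible guarantee for the noise $\Sigma$ over this class. We keep the trace constraint of [1].

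**Problem 1.** Determine $\operatorname{Gen}(\Sigma,T,N)$, and minimize it over $\Sigma$ with $\operatorname{tr}\Sigma$ fixed.

Trajectory bounds based on Girsanov's theorem improve whenever noise is added. We will see that $\operatorname{Gen}$ does not: adding noise to one coordinate can raise it from $O(N^{-1/2})$ to nearly 1.

## 4 Obtain the Generalization Error and the Optimal Noise

**Theorem 1.** *Let $\beta\ge1$, $\delta\le1$ and $T\ge1$. In every dimension,*
$$\operatorname{Gen}(\Sigma,T,N)\le C\min\left\{\frac{\sqrt{\beta T}}N,\ \sqrt{\frac{\beta(1+\delta^2T)}N},\ \frac{\beta^{3/2}\sqrt{\log(eT)+\delta^2T}}N\right\}.$$
*The first two bounds hold for all $\beta,\delta,T$.*

The first bound is that of [3]. The second extends [2] to anisotropic noise. The third combines the $1/N$ rate with dependence on $\delta^2T$. Each of them is needed. To see this, put
$$\Gamma=\min\{\beta,\sqrt N,1/\delta\},\qquad\Psi=\frac{\Gamma\,\delta\sqrt{\beta T}}N .$$

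**Theorem 2.** *Let $\Sigma$ be any noise matrix with $\beta\ge1$ and $0<\delta\le1$. If $\beta\delta^2T\ge C\log^9N$ and $d\ge C\min\{\beta\delta^2T,N^3\}$, then*
$$\operatorname{Gen}(\Sigma,T,N)\ge c\min\{1,\Psi/\log^5N\}.$$

When $\delta^2T\ge\log(eT)$, the minimum in Theorem 1 is $O(\Psi)$. This gives our main result.

**Corollary 1.** *Under the assumptions of Theorem 2, if $T\ge1$ and $\delta^2T\ge\log(eT)$, then*
$$c\min\{1,\Psi/\log^5N\}\le\operatorname{Gen}(\Sigma,T,N)\le\min\{1,C\Psi\}.$$

At fixed temperature, the error is thus $\tilde\Theta(\delta\sqrt T/N)$ until it saturates at time $\tilde\Theta(N^2/\delta^2)$. Only the extreme eigenvalues matter, so the law applies even to $\Sigma=(I+\delta e_1e_1^\top)/\beta$.

**Corollary 2.** *Let $1\le\beta_0\le cN$, $d\ge CN^3$ and $T\ge1$. Suppose that $\Sigma$ has the same trace as $I/\beta_0$, has $\delta\le1$, and satisfies $\operatorname{Gen}(\Sigma,T,N)\le\operatorname{Gen}(I/\beta_0,T,N)$. Then*
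$$\delta\le C\beta_0\log^5N\,\sqrt{\log(eT)/T}.$$

*Proof.* We have $\beta_0\le\beta\le2\beta_0$. If $\beta\delta^2T<C\log^9N$, the claim is immediate. Otherwise Theorem 2 applies. The second bound of Theorem 1 makes $\operatorname{Gen}(I/\beta_0,T,N)$ smaller than the constant in Theorem 2, so the minimum there equals $\Psi/\log^5N$. Now compare $\Psi\ge\delta\sqrt{\beta T}/N$ with the third bound for $I/\beta_0$. ∎

We outline the proofs of the theorems here and give the details in Appendices B and C.

For Theorem 1, a free-energy inequality bounds the entropy production by $O(\beta(1+\delta^2T))$. We then show that entropy production controls the sensitivity of the final iterate to one example.

Theorem 2 starts from the following engine. Let
$$u(x,y)=\cos x\cos y+\sin2x .$$

**Lemma 1.** *Consider Langevin dynamics in $(x,y,\rho)$ with no weight decay, noise matrix $\operatorname{Diag}(\theta,\theta',\theta)$, and potential $a[u(x,y)+Au(\rho,y)]$, where $|A|\le1$. As $a\to0$, its mean velocity is*
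$$V=v\big[(1,0,A^3)+O(|a|)\big],\qquad v=\frac{a^3(\theta-\theta')}{4\theta(\theta+\theta')^2},$$
*uniformly for $\theta,\theta'$ in compact subsets of $(0,\infty)$.*

The coordinate $x$ advances steadily and serves as a clock. Taking $\rho$ to be the norm of a block of coordinates, we can shrink or grow that block by choosing $A=\mp1$. We shrink a small block, expose it briefly to the data, and grow it so that the measurement survives later noise. Protecting each measurement separately would be too slow. We instead merge blocks along a binary tree and grow them together. This stores $\tilde\Omega(\beta\delta^2T)$ measurements, each correlated by about $\Gamma/N$ with every training example.

## 5 Extension: State-Dependent Noise

Let $C_S(w)$ and $C_{\mathcal D}(w)$ be the empirical and population covariances of $\nabla\ell(z;w)$. A *noise rule* replaces $\Sigma$ in (1) by $F(C_S(W_t),C_{\mathcal D}(W_t))$. We require $F$ to be smooth and positive definite on pairs of positive definite matrices. If $C_S$ degenerates, the algorithm may behave arbitrarily.

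Call a rule *anisotropic* if, in some orthonormal basis, there are arbitrarily small diagonal $C_*\succ0$ for which $F(C_*,C_*)$ is diagonal and not a multiple of $I$. For any $\kappa>0$, examples are:

- any constant $\Sigma$ that is not a multiple of $I$;
- the rule $\kappa\,C_{\mathcal D}^{1/2}/\operatorname{tr}C_{\mathcal D}^{1/2}$ of [1], and its empirical version;
- the SGD rule $\kappa\,C_S$;
- any of these plus an arbitrarily large multiple of $I$.

**Theorem 3.** *Fix $d\ge2$, an anisotropic rule, and $\varepsilon,\beta>0$. For every sufficiently large $N$ there are $\mathcal D$, $\lambda>0$ and an admissible loss with $\|\nabla^2\ell\|\le1$ such that:*

1. *Under the rule, from any initial law with finite second moment and for all sufficiently large $T$,*
$$\mathbb E\,\mathcal R_S(W_T)\le\varepsilon,\qquad\mathbb E\,\mathcal R_{\mathcal D}(W_T)\ge1-\varepsilon .$$
2. *Under (1) with $\Sigma=I/\beta$, both expected risks are at most $\varepsilon$ at all times.*

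Here the test loss is the training loss. The two noises fit the sample equally well, but one has nearly the best possible population risk and the other nearly the worst. The proof is in Appendix D. Combining Theorem 3 with the second bound of Theorem 1 gives a dichotomy, with no restriction on the temperature or the condition number.

**Corollary 3.** *For $d\ge2$ and every $\Sigma\succ0$,*
$$\lim_{N\to\infty}\sup_T\operatorname{Gen}(\Sigma,T,N)=\begin{cases}0&\text{if $\Sigma$ is a multiple of $I$,}\\1&\text{otherwise.}\end{cases}$$

## 6 Conclusion and Future Direction

For long training, isotropic noise is the best choice in the worst case, and Corollary 1 gives the cost of departing from it. This does not contradict the experiments of [1, 8], since our losses are adversarial. It shows that a long-run advantage of SGD-like noise must rely on properties of the loss beyond boundedness and smoothness. Identifying those properties is the natural next problem. We have not treated fixed step sizes, removed the logarithmic gap, or found the rate for large condition numbers.

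---

# Supplementary Materials

Appendix A collects standard tools and proves Lemma 1. Appendices B, C and D prove Theorems 1, 2 and 3. Auxiliary notation is local to each appendix.

## A Preliminaries

### A.1 Standard Tools

The first lemma is the cell problem of homogenization [14]. It follows from the Fredholm alternative and elliptic regularity.

**Lemma 2.** *Let $\mathcal A=\operatorname{tr}(\Sigma(q)\nabla^2)+\mathbf b(q)\cdot\nabla$ be uniformly elliptic on a torus, with coefficients smooth in $q$ and in finitely many parameters. It has a unique invariant density $p$. With the mean velocity $V=\int\mathbf b\,p$, there is a unique periodic vector field $\chi$ of zero average, the corrector, such that $\mathcal A(q+\chi)=V$. All of $p,V,\chi$ are smooth, including in the parameters.*

**Lemma 3.** *Let $M$ be a continuous local martingale started at 0.*

*(i) For fixed $q,L>0$, with probability at least $1-2e^{-L/2}$, we have $|M_t|\le\sqrt{qL}$ whenever $\langle M\rangle_t\le q$.*

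*(ii) If $d\langle M\rangle\le C\,dt$ and $b\ge15$, then with probability at least $1-2(T+1)e^{-cb}$,*
$$|M_t-M_s|\le(t-s)/4+b/10\qquad\text{for all }s\le t\le T.$$

*(iii) For $n$ independent Brownian motions, with probability at least $1-2e^{-cn}$, we have $cn\le\sum_jB_j(t_j)^2\le Cn$ for all choices of $t_j\in[1/2,3]$.*

*Proof.* Part (i) is the exponential martingale inequality. For (ii), exponential martingales give $|M_t-M_n|\le(t-n)/4+b/30$ for all $t\ge n$, except with probability $2e^{-cb}$. Take a union bound over integers $n\le T$ and use $n=\lfloor s\rfloor$. For (iii), apply Chernoff bounds to the infima and suprema of $B_j^2$ over $[1/2,3]$. Both are subexponential with positive mean. ∎

### A.2 Proof of Lemma 1

Write the potential as $aU_0$. Let $D=\theta\partial_x^2+\theta'\partial_y^2+\theta\partial_\rho^2$, and let $\langle\cdot\rangle$ denote the average over the torus. The invariant density solves $Dp+a\operatorname{div}(p\nabla U_0)=0$. Hence $p=1+ap_1+a^2p_2+O(a^3)$, where
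$$p_1=-D^{-1}\Delta U_0,\qquad p_2=-D^{-1}\operatorname{div}(p_1\nabla U_0).$$

First take $A=0$ and put $s=\theta+\theta'$. Then
$$p_1=-\tfrac2s\cos x\cos y-\tfrac1\theta\sin2x,\qquad\psi:=D^{-1}\partial_xu=\tfrac1s\sin x\cos y-\tfrac1{2\theta}\cos2x .$$
In $V_x=-a\langle p\,\partial_xu\rangle$, the coefficients of $a$ and $a^2$ vanish. After integration by parts, the coefficient of $a^3$ is $-\langle p_1\nabla u\cdot\nabla\psi\rangle$. We compute
$$\nabla u\cdot\nabla\psi=\cos y\Big(\tfrac2s\cos x\cos2x-\tfrac1\theta\sin x\sin2x\Big)-\tfrac1{2s}\sin2x\cos2y+\tfrac1\theta\sin4x .$$
The coefficient therefore equals $\frac2s\cdot\frac18\big(\frac2s-\frac1\theta\big)=\frac{\theta-\theta'}{4\theta s^2}$.

Now let $A$ be arbitrary. In any mixed term of order at most three, either $x$ or $\rho$ occurs in exactly one factor, so the term averages to zero. Thus $V_x=v$ and $V_\rho=A^3v$ to third order. Evenness in $y$ gives $V_y=0$.

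Finally, $V$ vanishes when $\theta=\theta'$, because then $p\propto e^{-aU_0/\theta}$. So $V/(\theta-\theta')$ is smooth, and the remainder is $O(a^4|\theta-\theta'|)$. ∎

## B Proof of Theorem 1

The generalization error is at most the largest total variation distance between the laws of $W_T$ on samples $S,S'$ that differ in one example. For such samples, $h=\mathcal R_{S'}-\mathcal R_S$ satisfies $|h|\le1/N$ and $|\nabla h|\le2/N$. By Girsanov's theorem, the KL divergence between the path laws is at most $\beta T/N^2$. Pinsker's inequality gives the first bound.

For the other bounds we may assume that the losses have compact support. Indeed, multiplying by a cutoff at radius $n$ increases the gradient bound by $O(1/n)$, and the laws of $W_T$ converge in total variation as $n\to\infty$, uniformly in the sample.

Let $p_t$ be the density of (1) with the risk $R=\mathcal R_S+sh$, $s\in[0,1]$. Then $g=p/\nu$ solves
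$$\partial_tg=\operatorname{tr}(\Sigma\nabla^2g)+(\nabla R-\lambda w)\cdot\nabla g+(\Delta R-\lambda w^\top\Sigma^{-1}\nabla R)\,g,\qquad g_0=1 .$$
By the Feynman–Kac formula, $g$ is bounded above and away from zero on $[0,T]$, and its derivatives in $(w,t,s)$ grow at most polynomially. This justifies the differentiations and integrations by parts below.

### B.1 Entropy Production

Define
$$\phi=\log g+\beta R,\qquad e=(\beta\Sigma-I)\nabla R,\qquad j=\Sigma\nabla\log g+\nabla R=\Sigma\nabla\phi-e .$$
Then $\partial_tp=\operatorname{div}(pj)$ and $|e|^2_{\Sigma^{-1}}\le\beta\delta^2$. Put $\sigma(t)=\int p|j|_{\Sigma^{-1}}^2$ and $Q(t)=\int_0^t\sigma$. We have
$$\frac d{dt}\int p\phi=-\int p\,j^\top\Sigma^{-1}(j+e)\le-\frac\sigma2+\frac{\beta\delta^2}2 .$$
The same computation with $\log g$ in place of $\phi$ gives $\frac d{dt}\operatorname{KL}(p_t\|\nu)\le(\beta-\sigma)/2$. Since $\int p\phi=\operatorname{KL}(p_t\|\nu)+\beta\int pR$ and $0\le R\le1$, it follows that
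$$\operatorname{KL}(p_t\|\nu)\le\beta+\tfrac12\beta\delta^2t,\qquad Q(t)\le\beta\min\{t,\ 2+\delta^2t\}.\tag{2}$$

For test losses in $[0,1]$, Xu and Raginsky [4] prove $\operatorname{Gerr}\le\sqrt{I(S;W_T)/(2N)}$. Since $I(S;W_T)\le\mathbb E\operatorname{KL}(p_T\|\nu)$, the second bound follows.

### B.2 Fisher Information in Time

Let $\mathcal K\psi=p^{-1}\operatorname{div}(p\Sigma\nabla\psi)+j\cdot\nabla\psi$. For any time-dependent $\psi$, integration by parts gives
$$\frac12\frac d{dt}\int p\psi^2=-\int p|\nabla\psi|_\Sigma^2+\int p\,\psi\,(\partial_t\psi-\mathcal K\psi).\tag{3}$$

Let $\kappa=\partial_t\log p=\operatorname{div}j+j\cdot\nabla\log p$ and $\mathcal I=\int p\kappa^2$. Since $\partial_tj=\Sigma\nabla\kappa$, we have $\partial_t\kappa=\mathcal K\kappa$. By (3), $\mathcal I'=-2\int p|\nabla\kappa|_\Sigma^2$. Moreover,
$$\mathcal I=-\int p\,j\cdot\nabla\kappa\le\sqrt{-\sigma\mathcal I'/2}.$$
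The AM–GM inequality yields $4t\mathcal I\le2\sigma-t^2\mathcal I'$. Integrating,
$$t^2\mathcal I(t)+2\int_0^t\tau\,\mathcal I(\tau)\,d\tau\le2Q(t).$$

Let $T_1=\min\{T,\delta^{-2}\}$. By (2):

- on $[0,1]$ we have $\mathcal I\le2\beta/t$;
- on $[1,T_1]$, Cauchy–Schwarz gives $\int_1^{T_1}\sqrt{\mathcal I}\le\sqrt{3\beta\log T_1}$;
- for $T_1<t\le T$ we have $\mathcal I\le6\beta\delta^2/t$.

Therefore
$$\int_0^T\sqrt{\mathcal I}\,dt\le C\sqrt{\beta\big(\log(eT)+\delta^2T\big)}.\tag{4}$$

### B.3 Fisher Information in the Sample

Let $\psi=\partial_s\phi=\partial_s\log p+\beta h$ and $\dot e=(\beta\Sigma-I)\nabla h$. Differentiating the formula for $\partial_t\log p$ in $s$ gives
$$\partial_t\psi=\mathcal K\psi-p^{-1}\operatorname{div}(p\dot e)-\beta\,j\cdot\nabla h .$$
Insert this in (3) and move the derivative off $h$ in the last term. With $\|\cdot\|$ the norm of $L^2(p_t)$,
$$\begin{aligned}\frac12\frac d{dt}\|\psi\|^2&=-\int p|\nabla\psi|_\Sigma^2+\int p\,(\dot e+\beta hj)\cdot\nabla\psi+\beta\int p\,h\psi\kappa\\&\le\frac{2\beta\delta^2}{N^2}+\frac{\beta^2\sigma}{2N^2}+\frac\beta N\|\psi\|\sqrt{\mathcal I}.\end{aligned}$$

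Initially $\|\psi\|\le\beta/N$. Hence $Y=\sup_{t\le T}\|\psi\|$ satisfies
$$Y^2\le\frac{\beta^2+4\beta\delta^2T+\beta^2Q(T)}{N^2}+\frac{2\beta}N\,Y\int_0^T\sqrt{\mathcal I}.$$
By (2) and (4), $Y\le C\beta^{3/2}\sqrt{\log(eT)+\delta^2T}/N$. Finally, $\int|\partial_sp_T|\le Y+\beta/N$. Integrating over $s\in[0,1]$ proves the third bound. ∎

## C Proof of Theorem 2

### C.1 Units and Parameters

We fix three absolute constants in order: a small $|a|$, a small $\eta$, and a large $C_0$. Until the last line of the proof, implicit constants do not depend on $\eta$ or $C_0$. We choose $|a|$ so that the $O(|a|)$ term in Lemma 1 is at most $1/8$ for $\theta,\theta'\in[1,2]$.

Rotate coordinates so that $\beta\Sigma=\operatorname{Diag}(\theta_j)$, with $\theta_j\in[1,1+\delta]$. Some interval of length $\eta\delta$ contains at least $\eta d/2$ of the $\theta_j$. Let $\theta$ be one of these. Choose $\theta'\in\{1,1+\delta\}$ with $|\theta-\theta'|\ge\delta/2$, and let $y$ be a coordinate of temperature $\theta'$. Choose the sign of $a$ so that $v>0$ in Lemma 1. Then $c\delta\le v\le\delta$.

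Multiply space by $v\beta$, time by $v^2\beta$, and the loss by $\beta$. The dynamics keeps the form (1), now with noise matrix $\operatorname{Diag}(\theta_j)$ and horizon $\hat T=v^2\beta T$. The loss must take values in $[0,\beta]$ and have gradient at most $1/v$. We work in these units.

Set $L=\lceil C_0\log N\rceil$ and $\gamma=\eta\Gamma/\sqrt L$. Let $K=2^r$ be the largest power of two with
$$K\le\min\{N^2/\gamma^2,\ \eta^6\hat T/(200L^8)\}.$$
The hypotheses give $K\ge L$, and $r+1\le L$ for large $C_0$. Define
$$k=KL,\qquad\Lambda=\frac{\hat T}{200Lk}\ge(L/\eta)^6,\qquad b=\Lambda^{1/3},\qquad\lambda=\frac1{k\Lambda^2}.$$

By the assumption on $d$, we can select $k+1$ coordinates with temperatures in the chosen interval. One is the *clock* $x$, and the other $k$ form the *memory*. All remaining coordinates except $y$ decouple and are ignored.

Arrange the memory as a complete binary tree of blocks, with $K$ leaves of $L$ coordinates each. In every leaf designate one *data coordinate*. Let $\mathcal D$ be uniform on $\{\pm1\}^K$, indexed by the data coordinates.

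### C.2 The Loss

For a block $J$, define a list of *phases* recursively:
$$\mathrm{Run}(J)=\begin{cases}\mathrm{Shrink}(J),\ \mathrm{Read}(J),\ \mathrm{Grow}(J)&\text{if $J$ is a leaf},\\\mathrm{Shrink}(J),\ \mathrm{Run}(J_1),\ \mathrm{Run}(J_2),\ \mathrm{Grow}(J)&\text{if $J$ has children $J_1,J_2$}.\end{cases}$$
Assign consecutive intervals of the $x$-axis, starting at $3k\Lambda$, to the phases of $\mathrm{Run}(\text{root})$. Write $m=|J|$. Shrink and Grow have length $30m\Lambda$, and Read has length $\Lambda$.

Each phase has a smooth *gate* $g(x)\in[0,1]$, supported in its interval. The gate vanishes within distance $b$ of the endpoints and equals 1 at distance at least $2b$ from them. Its first two derivatives are $O(1/b)$.

**Shrink and Grow.** Fix a smooth nondecreasing $\varrho\ge0$ that is constant near 0 and satisfies $\varrho(s)=s$ for $s\ge1$. Let $\rho=bm\,\varrho(|w_J|/(bm))$, so that $\rho=|w_J|$ when $|w_J|\ge bm$. Put $A=g(x)\alpha(\rho)$. Here $\alpha$ is smooth, takes values in $[-1,1]$, vanishes on $[0,bm]$, and has first two derivatives $O(1/b)$. In addition:

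- for Shrink, $\alpha=-1$ on $[2bm,\infty)$;
- for Grow, $\alpha=1$ on $[2bm,(\Lambda-b)m]$ and $\alpha=-1$ on $[(\Lambda+b)m,\infty)$.

For all other clock positions put $A=0$.

**Read.** For the data coordinate $j$ of a leaf, let $G_j(w)=\gamma\,g(x)\,\zeta(w_j/\sqrt\Lambda)$, where $g$ is the gate of that leaf's Read phase. Here $\zeta$ is smooth with bounded derivatives, equals the identity on $[-5\sqrt L,5\sqrt L]$, and satisfies $|\zeta|\le6\sqrt L$ and $|\zeta'|\le1$. The functions $G_j$ have disjoint supports.

The training loss is
$$\ell(z;w)=\frac\beta2+a\Big[u\Big(\frac xv,\frac yv\Big)+A\,u\Big(\frac\rho v,\frac yv\Big)\Big]-\sum_jz_jG_j(w).$$
For small $|a|$, the middle term has absolute value at most $1/4$ and gradient at most $1/(2v)$. Also $|G_j|\le6\eta\beta$ and $|\nabla G_j|\le\gamma\le\eta/\delta$. So the loss is admissible.

Below we use $O(k^2)$ events from Lemma 3 and from Gaussian and Hoeffding tail bounds. Since $k\le N^2L^2/\eta^2$, $\hat T=200Lkb^3$ and $b\ge L^2$, their total failure probability is at most $\eta^2/N$ for large $C_0$. We work on their intersection. In particular, $|x_0|$, $|y_0|$ and the initial memory norm are at most $2k\Lambda$, and the sample means satisfy
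$$\gamma|\bar z_j|\le\gamma\sqrt{L/N}\le\eta .$$

We derive all estimates up to the first time that $|x|$, $|y|$ or the memory norm reaches $1/(\lambda b)=k\Lambda^{5/3}$. At the end of C.4 we check that this time exceeds $\hat T$.

### C.3 Effective Motion

Let $\chi(q;A)$ be the corrector of the diffusion in Lemma 1. Put $q=(x,y,\rho)/v$ and
$$\Phi(w)=v\big(q+\chi(q;A)\big).$$
When $A=0$, the corrector does not depend on $\rho$ and its third component vanishes. Hence the first two components of $\Phi$ are globally defined smooth functions, and the third is defined in each Shrink or Grow phase. We have $\Phi=(x,y,\rho)+O(1)$ and $\nabla\Phi=O(1)$.

Where $|w_J|>bm$, the gradients of $x,y,\rho$ are orthonormal. By Itô's formula and Lemma 2, the drift of $\Phi$ there is $V/v$ plus the following errors.

- The temperatures along $\nabla x$ and $\nabla\rho$ differ from $\theta$ by at most $\eta\delta$. The second derivatives of $v\chi(q;A)$ in $(x,y,\rho)$ are $O(1/v)$, so this contributes $O(\eta)$.
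- The term $\sum_j\theta_j\partial_j^2\rho$ is $O(1/b)$.
- Terms containing a derivative of $A$ are $O(1/b)$. Note that the force, of size $O(1/v)$, meets $\nabla A$ only through $v\,\partial_A\chi=O(v)$.
- Weight decay contributes $O(1/b)$.

Where $|w_J|\le bm$, and outside the Shrink and Grow phases, $A$ and its derivatives vanish. The same bounds hold there because $\chi$ does not involve $\rho$. In a Read phase the data exert an additional force $O(\eta\sqrt L/b)$ on the clock.

For small $\eta$, the drift of $\Phi$ is therefore within $1/4$ of $(1,0,A^3)$ in each component. Lemma 3(ii) gives, for all $s\le t$,
$$|x_t-x_s-(t-s)|\le\frac{t-s}2+\frac b5,\qquad|y_t-y_s|\le\frac{t-s}2+\frac b5.\tag{5}$$

Say that a phase *runs* between the first hitting times of its endpoints. By (5), the clock never retreats by more than $b/5$. Thus only the gate of the running phase can be nonzero. While a Shrink or Grow phase runs, Lemma 3(ii) also gives
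$$\Big|\rho_t-\rho_s-\int_s^tA^3\Big|\le\frac{t-s}2+\frac b5.\tag{6}$$

By (5), advancing the clock by $h\ge b$ takes time between $h/2$ and $3h$. The total distance is at most $66Lk\Lambda$, so all phases finish before $\hat T$.

The *main part* of a phase begins when the clock is first $3b$ past the left endpoint. It ends when the clock is first $2b$ short of the right endpoint. The gate equals 1 throughout the main part. Each of the two remaining *margins* lasts at most $9b$, and by (6) changes $\rho$ by at most $14b$.

**Lemma 4.** *Let $J$ be a block of size $m$.*

*(a) If $|w_J|\le5m\Lambda$ when Shrink$(J)$ starts, then $|w_J|\le3bm$ when it ends.*

*(b) If $3bm\le\rho_0:=|w_J|\le5m\Lambda$ when Grow$(J)$ starts, then $\big||w_J|-m\Lambda\big|\le2bm$ when it ends. The direction $w_J/|w_J|$ changes by at most $C\sqrt{Lm/\rho_0}$.*

*In both cases $|w_J|\le6m\Lambda$ throughout the phase.*

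*(c) Suppose that $|w_J|\le6m\Lambda$ at time 0 or at the end of a phase, and that no phase acts on its coordinates for a time $O(Lm\Lambda)$. Then $w_J$ moves by $O(mL\sqrt\Lambda)$ during this time.*

*Proof.* (a) The main part lasts at least $14m\Lambda$. By (6), while $\rho\ge2bm$ it decreases at rate at least $1/2$, up to an additive $b/5$. So $\rho$ reaches $[0,2bm]$, and for the rest of the main part it stays below $2bm+b/5$. Add the margins and use $m\ge15$.

(b) After the first margin, $\rho\ge2bm+b$. The argument of (a), applied on both sides of $[(\Lambda-b)m,(\Lambda+b)m]$, gives the final radius. It also shows that $\rho\ge c\min\{\rho_0+t,m\Lambda\}$ at time $t$ into the phase. Hence $\int\rho^{-2}dt\le C/\rho_0$.

The force on $w_J$, including weight decay, is exactly radial. By Itô's formula, the direction has drift of norm $O(m/\rho^2)$, and each of its coordinates has quadratic variation $O(1/\rho_0)$. Apply Lemma 3(i) to each coordinate.

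(c) The coordinates evolve as Ornstein–Uhlenbeck processes. By Lemma 3(i), noise moves each by $O(L\sqrt{m\Lambda})$. Weight decay moves the block by $O(\lambda Lm^2\Lambda^2)=O(Lm)$. ∎

### C.4 The State of the Memory

For each memory coordinate $j$, let $\xi_j$ be the increment of $B_j/\sqrt\Lambda$ over the Read phase of its leaf. Restart each $B_j$ at the beginning of that phase, or at $\hat T$ if this is earlier. The restarted Brownian motions are independent by Knight's theorem [17, Chapter V], which says that the time-changed Brownian motions of orthogonal continuous martingales are independent.

Each Read lasts between $\Lambda/2$ and $3\Lambda$. Lemma 3(iii) therefore gives
$$cL\le\sum_{j\in J}\xi_j^2\le CL\quad\text{for every leaf }J,\qquad cK\le\sum_{j\text{ data}}\xi_j^2\le CK.\tag{7}$$

Put $\xi_j'=\sqrt{2\theta_j}\,\xi_j$. Define unit vectors by $e_J=\xi'_J/|\xi'_J|$ for leaves and $e_J=(e_{J_1},e_{J_2})/\sqrt2$ otherwise. We prove the following by induction on the height $h$ of $J$. If $|w_J|\le5m\Lambda$ when $\mathrm{Run}(J)$ starts, then when it ends,
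$$\Big|\frac{w_J}{m\Lambda}-e_J\Big|\le\epsilon_h,\qquad\text{where }\ \epsilon_0=\frac{C\eta}{\sqrt L},\quad\epsilon_h=\Big(1+\frac1L\Big)\Big(\epsilon_{h-1}+\frac{CL}{\sqrt\Lambda}\Big).$$
Since $h\le L$ and $\Lambda\ge(L/\eta)^6$, every $\epsilon_h$ is $O(\eta/\sqrt L)$.

*Leaves.* After Shrink, $|w_J|\le3bL\le3\eta\sqrt\Lambda$. During Read, the data force on $w_J$ is at most $\eta/\sqrt\Lambda$. By Lemma 3(i), every coordinate of the leaf stays below $5\sqrt{L\Lambda}$ in absolute value, so $\zeta$ acts as the identity. Weight decay moves the leaf by $O(\Lambda^{-1/2})$. Thus Read ends with
$$\big|w_J/\sqrt\Lambda-\xi'_J\big|=O(\eta).$$
By (7), the direction of $w_J$ is within $O(\eta/\sqrt L)$ of $e_J$, and its norm is of order $\sqrt{L\Lambda}$. Lemma 4(b) applies and adds an error $O(L^{3/4}\Lambda^{-1/4})=O(\eta/\sqrt L)$.

*Internal blocks.* By Lemma 4(a) and (c), each child satisfies the hypothesis when its Run starts. By induction and Lemma 4(c), just before Grow$(J)$ the vector $\sqrt2\,w_J/(m\Lambda)$ is within $\epsilon=\epsilon_{h-1}+O(L/\sqrt\Lambda)$ of $e_J$. Its direction is then within $\arcsin\epsilon\le(1+1/L)\epsilon$ of $e_J$, because $\epsilon^2\le1/L$. Lemma 4(b) adds an error $O(\sqrt{L/\Lambda})$. This completes the induction.

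Lemma 4(c) covers the waiting periods before and after $\mathrm{Run}(\text{root})$. At time $\hat T$ we conclude that
$$\Big|\frac{w_{\rm root}}{k\Lambda}-e_{\rm root}\Big|=O(\eta/\sqrt L).\tag{8}$$

At every time, the memory is partitioned into blocks that each have norm at most $6m\Lambda$. Its norm is therefore at most $6k\Lambda$. By (5), $|x|$ and $|y|$ are $O(Lk\Lambda)$. So the stopping level $k\Lambda^{5/3}$ is never reached.

### C.5 The Generalization Error

Let $B^\circ$ be the driving noise reconstructed from the path with $z_1$ replaced by 0 in the drift. Define
$$M_j=\frac1N\int_0^{\hat T}\nabla G_j(W_t)^\top\operatorname{Diag}(2\theta_i)^{-1/2}\,dB^\circ_t .$$
This is a function of the path and of $z_2,\dots,z_N$.

The $G_j$ have disjoint supports and $z_{1j}^2=1$. By Girsanov's theorem, the likelihood of $z_1$ is therefore proportional to $\exp(\sum_jz_{1j}M_j)$. So, given the path and the other examples, the signs $z_{1j}$ are independent with means $t_j=\tanh M_j$.

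We claim that
$$\frac N\gamma M_j=\frac{\xi_j}{\sqrt{2\theta_j}}+O(\eta).\tag{9}$$
There are three error terms, and Lemma 3(i) controls the first two.

- The gate differs from 1 only in the margins. This gives a martingale with quadratic variation $O(b/\Lambda)$, hence an error $O(\sqrt{bL/\Lambda})$.
- The $x$-derivative of the gate gives a martingale with quadratic variation $O(L/b)$, hence an error $O(L/\sqrt b)$.
- Replacing $B^\circ$ by $B$ costs $O(\gamma/N)$.

All three are $O(\eta)$. Moreover $|M_j|=O(\gamma\sqrt L/N)=O(\eta)$, so $t_j=M_j(1+O(\eta))$.

Let $\omega(w)\in\mathbb R^K$ consist of the data coordinates of $\sqrt L\,w/(k\Lambda)$. By (7) and (8), $\omega=\omega(W_{\hat T})$ is within $O(\eta)$ of a vector $(c_j\xi_j/\sqrt K)_j$ with $c\le c_j\le C$. Put $\mu=\gamma\sqrt K/N$, which lies in $[\eta/N,1]$. For small $\eta$, (7) and (9) give
$$|\omega|\le C,\qquad\sum_jt_j^2\le C\mu^2,\qquad\sum_j\omega_jt_j\ge c\mu.\tag{10}$$
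The event (10) is determined by the path and $z_2,\dots,z_N$. It has probability at least $1-\eta^2/N$.

Let $\varphi$ denote clipping to $[-H,H]$, and take the ramp loss
$$f(z;w)=\frac12-\frac{\varphi(\langle z,\omega(w)\rangle)}{2H}.$$
Its population value is $1/2$ for every $w$. By symmetry among the examples, $\operatorname{Gerr}=\mathbb E\,\varphi(\langle z_1,\omega\rangle)/(2H)$.

On (10), the conditional law of $z_1$ has $\chi^2$-divergence $\prod_j(1+t_j^2)-1\le C\mu^2$ from the uniform law. The function $s-\varphi(s)$ is odd and at most $s^2/H$ in absolute value. Under uniform $z$, its value at $\langle z,\omega\rangle$ thus has mean zero and $L^2$ norm at most $\sqrt3|\omega|^2/H$. By Cauchy–Schwarz,
$$\mathbb E\big[\varphi(\langle z_1,\omega\rangle)\mid\text{path},z_2,\dots,z_N\big]\ge c\mu-C\mu/H .$$
Take $H$ to be a large absolute constant. Then $\operatorname{Gerr}\ge c\mu-\eta^2/N\ge c\mu/2$.

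Finally, the choices of $K$ and $\gamma$ give $\mu\ge c\min\{1,\Psi/L^{9/2}\}$. ∎

## D Proof of Theorem 3

We build a periodic loss that pushes the parameters until weight decay stalls them, at a location that identifies the sample. It suffices to prove the theorem with $O(\varepsilon)$ in place of $\varepsilon$, for small $\varepsilon$.

### D.1 A Periodic Loss

Choose a diagonal $C_*\succ0$ for which $F(C_*,C_*)$ is diagonal and, after relabeling, has distinct first two entries. Take $C_*$ so small that $c_i:=\sqrt{2d(C_*)_{ii}/\varepsilon}\le\varepsilon/8$ for all $i$.

The sample space has two kinds of points.

- There are $4d$ *auxiliary* points, each of mass $\varepsilon/(4d)$. They carry the functions $\psi_z\in\{\pm c_i\cos w_i,\ \pm c_i\sin w_i\}$.
- There are $M\ge N/\varepsilon$ *regular* points, which share the remaining mass equally. Each carries a number $h_z$, chosen below.

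With $u=u(w_1,w_2)$, define
$$\ell_0(z;w)=\begin{cases}au+\psi_z&z\text{ auxiliary},\\(a+sh_z)\,u&z\text{ regular}.\end{cases}$$

Set $h_z=0$ at auxiliary points. Let $\pi$ be the vector of empirical frequencies of the auxiliary points, and let $\pi_0=\mathbb E\pi$. Write $\bar\psi=\sum_z\pi_z\psi_z$, and use bars for other empirical means. The empirical risk is $(a+s\bar h)u+\bar\psi$, and
$$\begin{aligned}C_S&=\sum_z\pi_z(\nabla\psi_z)^{\otimes2}+s^2\,\overline{h^2}\,(\nabla u)^{\otimes2}-(\nabla\bar\psi+s\bar h\nabla u)^{\otimes2},\\C_{\mathcal D}&=C_*+s^2\operatorname{Var}(h)(\nabla u)^{\otimes2}.\end{aligned}$$
At $\pi=\pi_0$ and $s=0$ we have $\bar\psi=0$ and $C_S=C_{\mathcal D}=C_*$.

### D.2 The Stalling Force Identifies the Sample

Replace the weight decay by a constant force $-P$, with $P\in\mathbb R^d$. The diffusion now has periodic coefficients. They depend smoothly on $P$ and on the parameters
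$$\big(a,\ \pi,\ s\bar h,\ s^2\overline{h^2},\ s^2\operatorname{Var}(h)\big)\quad\text{near}\quad(0,\pi_0,0,0,0).$$
At this base point the mean velocity is $-P$ and the corrector is zero. By Lemma 2 and the implicit function theorem, nearby parameters have a smooth *stalling force* $P^*$ at which the mean velocity vanishes. Its corrector satisfies $\|\nabla\chi\|\le1/2$.

For $\pi=\pi_0$ and $s=0$, the derivative of the velocity in $P$ is $-I+O(a)$. Lemma 1 with $A=0$ then gives $P_1^*=\kappa_0a^3+O(a^4)$ with $\kappa_0\ne0$. Fix a small $a\ne0$ for which $P_1^*\ne0$ and $\partial_aP_1^*\ne0$. Expanding in $s$,
$$P_1^*(S)=P^{(0)}(\pi)+P^{(1)}(\pi)\,s\bar h+O(s^2).$$
At $\pi_0$ the covariances have no term linear in $s$, so $P^{(1)}(\pi_0)=\partial_aP_1^*\ne0$.

Fix a small closed neighborhood of $\pi_0$ on which $P^{(0)}$ and $P^{(1)}$ do not vanish. It does not depend on $N$, $M$ or $h$. Call $S$ *typical* if $\pi$ lies in it. For large $N$, the sample is typical with probability at least $1-\varepsilon$.

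Let $Z(S)$ be the set of regular points in $S$. If $S,S'$ are typical and $Z(S)\ne Z(S')$, then
$$P^{(1)}(\pi)\,\bar h(S)-P^{(1)}(\pi')\,\bar h(S')$$
is a nonzero linear form in $h$. Choose $h$ outside the finitely many resulting hyperplanes, and then choose $s>0$ small. For typical samples, $P^*(S)$ is now nonzero and determines $Z(S)$.

### D.3 The Full Loss

Choose smooth compactly supported functions $r(z;\cdot):\mathbb R^d\to[0,1]$ that vanish near the origin and satisfy, for every typical $S$,
$$r(z;P^*(S))=\mathbf 1\{z\text{ is regular and }z\notin Z(S)\}.$$
Define
$$\ell(z;w)=\frac\varepsilon2+\ell_0(z;w)+(1-\varepsilon)\,r(z;\lambda w).$$
For small $a$, $s$ and $\lambda$, this loss is admissible and has $\|\nabla^2\ell\|\le1$. From here on, constants multiplying powers of $\lambda$ may depend on everything except $\lambda$ and $t$.

The last term of $\ell$ changes the drift and the noise matrix by $O(\lambda)$. For typical $S$, let $\chi$ be the corrector at the stalling force and put
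$$Y=\lambda\big(W+\chi(W)\big)-P^*(S).$$
Itô's formula gives
$$dY=-\lambda(I+\nabla\chi)Y\,dt+O(\lambda^2)\,dt+\lambda\,d\mathcal M,$$
where $\mathcal M$ is a martingale with bounded diffusion coefficient. Since $\|\nabla\chi\|\le1/2$,
$$\frac d{dt}\mathbb E|Y|^2\le-\frac\lambda2\,\mathbb E|Y|^2+O(\lambda^2).$$
Therefore $\limsup_{T\to\infty}\mathbb E|\lambda W_T-P^*(S)|^2=O(\lambda)$.

Given a typical $S$, for all large $T$ the expected training risk is thus at most $\varepsilon+O(\sqrt\lambda)$. The expected population risk is at least $(1-\varepsilon)^2(1-N/M)-O(\sqrt\lambda)$. Atypical samples change either expectation by at most $\varepsilon$. Taking $\lambda$ small proves the first claim.

For the second claim, let $E$ be the set of $w$ at which some $r(z;\lambda w)$ is nonzero. Under $\nu=\mathcal N(0,I/(\beta\lambda))$ we have $\mathbb E|\lambda W|^2=\lambda d/\beta$, so $\nu(E)\to0$ as $\lambda\to0$. By (2) with $\delta=0$ and the data-processing inequality,
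$$p_t(E)\le\frac{\beta+\log2}{\log(1/\nu(E))}\qquad\text{for all $t$ and $S$}.$$
Outside $E$, every loss is at most $\varepsilon$. Both expected risks are therefore at most $2\varepsilon$ when $\lambda$ is small. ∎
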